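\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde x}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Short Convergence Rate Proof for the Average Curvature\\ Accelerated Composite Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence rate theorem of Liang and Monteiro for their average curvature accelerated composite gradient (AC-ACG) method. The proof treats every iteration as if it were a conditional gradient step, and therefore needs no potential function other than the optimality gap. It consists of one recursion for this gap, three elementary facts about the curvature estimates, and one telescoping sum. The method, its parameters and the assumptions are unchanged. The resulting bound is stronger than the original one, since it does not involve the ratio of the current curvature estimate to the smallest one used so far.
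\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the nonconvex smooth composite optimization (N-SCO) problem
\begin{equation}\label{eq:prob}
\phi_*:=\inf\{\phi(z):=f(z)+h(z) : z\in\R^n\},
\end{equation}
in which $h$ is a closed convex function whose domain has finite diameter $D$, and $f$ is a nonconvex function whose gradient is Lipschitz continuous on that domain.

Accelerated composite gradient (ACG) methods for \eqref{eq:prob} minimize, at iteration $k$, a model
\begin{equation}\label{eq:model}
Q_k(u):=f(\tx_k)+\inner{\nabla f(\tx_k)}{u-\tx_k}+h(u)+\frac{M_k}{2}\|u-\tx_k\|^2
\end{equation}
built around a point $\tx_k$. Usually $M_k$ is a known Lipschitz constant or the outcome of a line search. The AC-ACG method of Liang and Monteiro \cite{LM} instead takes $M_k$ to be a multiple of the average of the curvatures observed so far, subject to a floor set by a parameter $\gamma\in(0,1)$. This estimate is sometimes too small, and the iteration is then called bad. Theorem~2.1 of \cite{LM} shows that $k\ge12$ iterations nevertheless produce a pair $(y,v)$ such that $v\in\nabla f(y)+\partial h(y)$ and
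\begin{equation}\label{eq:old}
\|v\|^2={\cal O}\left(\frac{M_k^2D^2}{\gamma k^2}+\frac{\theta_k\bar mM_kD^2}{k}\right),
\qquad \theta_k:=\max_{0\le i\le k}\frac{M_k}{M_i}\ge1,
\end{equation}
where $\bar m$ is the lower curvature of $f$. Its proof goes through eight lemmas.

This paper proves the theorem from two short lemmas, and with $\theta_k$ replaced by $1$. The starting observation is that \eqref{eq:old} is not an accelerated rate. We can therefore afford to bound by $D$ the distances that an accelerated analysis keeps track of. What remains is a scalar recursion of conditional gradient type. We sum it with truncated weights, and we count the bad iterations by examining only the last one.

\medskip
{\bf Related works.}
The analysis of ACG methods for \eqref{eq:prob} goes back to Ghadimi and Lan \cite{GL}. The only earlier proof of \eqref{eq:old} that we know of is the one in \cite{LM}. The sequel \cite{LM2} studies a FISTA-type variant with the same potential function. It relies on \cite{LM} for counting bad iterations and for estimating stepsizes, and its bound contains a harmonic mean version of $\theta_k$. For unaccelerated methods based on the maximum observed curvature, Lan, Li and Xu \cite{LLX} obtain a bound with the same dependence on $k$ as \eqref{eq:old}, and Yagishita and Ito \cite{YI} give a simple analysis by descent. Both use the monotonicity of their curvature estimates, a property that averages lack.

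Several ideas used below are borrowed. The form of our recursion is classical for the conditional gradient method \cite{FW}; see Lan \cite{Lan}, who also analyzes accelerated schemes whose prox step is replaced by a linear minimization. Bounding the gap halfway through a run and then summing the residuals over the second half is an idea found in Nesterov \cite{Nes}. Section~\ref{sec:comp} identifies the steps that come from \cite{LM}. Our proof does not invoke any result of these papers.

\medskip
{\bf Definitions and notations.}
We write $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\dom h$ for the set where $h$ is finite, and $\partial h$ for the subdifferential of $h$. The linearization of $f$ at $z$ is $\ell_f(u;z):=f(z)+\inner{\nabla f(z)}{u-z}$. The constants hidden in ${\cal O}(\cdot)$ are absolute.

\medskip
{\bf Organization of the paper.}
Section~\ref{sec:alg} recalls the assumptions and the method, and states the theorem. Section~\ref{sec:comp} compares our argument with the original one. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:concl} comments on its scope.

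\section{The AC-ACG method and its convergence rate}\label{sec:alg}

This section recalls the setting of \cite{LM} and states the main result. The assumptions on \eqref{eq:prob} are:
\begin{itemize}
\item[(A1)] $h:\R^n\to(-\infty,\infty]$ is proper, convex and lower semicontinuous;
\item[(A2)] $f$ is differentiable and nonconvex on $\dom h$, and for some $\bar m,\bar M\ge0$, taken as small as possible, all $u,u'\in\dom h$ satisfy
\begin{equation}\label{eq:curv}
\ell_f(u;u')\le f(u)+\frac{\bar m}{2}\|u-u'\|^2,\qquad
\|\nabla f(u)-\nabla f(u')\|\le\bar M\|u-u'\|;
\end{equation}
\item[(A3)] $D:=\sup\{\|u-u'\|:u,u'\in\dom h\}$ is finite.
\end{itemize}
Under these assumptions $\phi_*$ is finite, $\bar M>0$, and
\begin{equation}\label{eq:upper}
f(u)\le\ell_f(u;u')+\frac{\bar M}{2}\|u-u'\|^2\qquad\forall u,u'\in\dom h.
\end{equation}
The method of Liang and Monteiro reads as follows.

\medskip
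\noindent\rule[0.5ex]{\columnwidth}{1pt}

AC-ACG method \cite{LM}

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] The input consists of $\gamma\in(0,1)$, $M\ge\bar M$, $\hat\rho>0$ and $y_0\in\dom h$. Start from $k=0$, $A_0=0$, $x_0=y_0$ and $M_0=\gamma M$, and let
\begin{equation}\label{eq:alpha}
\alpha=\frac{0.9}{8}\left(1+\frac1{0.9\gamma}\right)^{-1}=\frac{0.81\gamma}{8(1+0.9\gamma)}.
\end{equation}
\item[1.] Let
\begin{equation}\label{eq:a}
a_k=\frac{1+\sqrt{1+4M_kA_k}}{2M_k},\qquad A_{k+1}=A_k+a_k,\qquad
\tx_k=\frac{A_ky_k+a_kx_k}{A_{k+1}}.
\end{equation}
\item[2.] Let $y^g_{k+1}$ be the minimizer of the model $Q_k$ in \eqref{eq:model}, and let
\begin{align}
x_{k+1}&=\argmin_{u\in\R^n}\left\{a_k[\ell_f(u;\tx_k)+h(u)]+\tfrac12\|u-x_k\|^2\right\},\label{eq:x}\\
v_{k+1}&=M_k(\tx_k-y^g_{k+1})+\nabla f(y^g_{k+1})-\nabla f(\tx_k).\label{eq:v}
\end{align}
\item[3.] If $\|v_{k+1}\|\le\hat\rho$, {\bf stop} and return $(y^g_{k+1},v_{k+1})$. If not, let
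\begin{align}
C_k&=\max\left\{\frac{2[f(y^g_{k+1})-\ell_f(y^g_{k+1};\tx_k)]}{\|y^g_{k+1}-\tx_k\|^2},\
\frac{\|\nabla f(y^g_{k+1})-\nabla f(\tx_k)\|}{\|y^g_{k+1}-\tx_k\|}\right\},\label{eq:C}\\
M_{k+1}&=\max\left\{\frac{C_0+\cdots+C_k}{\alpha(k+1)},\ \gamma M\right\}.\label{eq:M}
\end{align}
\item[4.] Call $k$ \emph{good} if $C_k\le0.9M_k$ and \emph{bad} otherwise. Let
\[
y^b_{k+1}=\frac{A_ky_k+a_kx_{k+1}}{A_{k+1}},\qquad
y_{k+1}=\begin{cases}y^g_{k+1}&\text{if $k$ is good},\\ y^b_{k+1}&\text{if $k$ is bad}.\end{cases}
\]
Increase $k$ by one and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}
\medskip

Three facts can be read off from this description. First, all the points $x_k$, $y_k$, $\tx_k$, $y^g_{k+1}$ and $y^b_{k+1}$ lie in the convex set $\dom h$. Second, $C_k$ is well defined, because $y^g_{k+1}=\tx_k$ gives $v_{k+1}=0$ and stops the method. By \eqref{eq:curv}, \eqref{eq:upper} and the choice of $M_k$,
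\begin{equation}\label{eq:range}
0\le C_k\le M,\qquad M_k\ge\gamma M.
\end{equation}
Third, $a_k$ solves the equation $M_ka_k^2=A_k+a_k$, so that
\begin{equation}\label{eq:tau}
\tau_k:=\frac{a_k}{A_{k+1}}=\frac1{M_ka_k}\in(0,1],\qquad M_k\tau_k^2=\frac1{A_{k+1}}.
\end{equation}

The main result follows. As in \cite{LM}, it refers to those indices $k$ for which the method generates the quantities involved.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), AC-ACG has the following properties:
\begin{itemize}
\item[(a)] $v_k\in\nabla f(y^g_k)+\partial h(y^g_k)$ for all $k\ge1$;
\item[(b)] for all $k\ge12$,
\begin{equation}\label{eq:main}
\min_{1\le i\le k}\|v_i\|^2\le640\left(\frac{64M_k^2D^2}{\gamma k^2}+\frac{5\bar mM_kD^2}{k}\right).
\end{equation}
\end{itemize}
\end{theorem}

Two consequences are immediate. First, since $\theta_k\ge1$, the theorem contains \cite[Theorem~2.1]{LM}. Second, \eqref{eq:alpha}, \eqref{eq:M} and \eqref{eq:range} give $M_k\le M/\alpha\le19M/\gamma$. Hence AC-ACG stops within
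\[
{\cal O}\left(1+\frac{MD}{\gamma^{3/2}\hat\rho}+\frac{\bar mMD^2}{\gamma\hat\rho^2}\right)
\]
iterations. The corresponding bound (20) of \cite{LM} has $\gamma^3$ in place of $\gamma$ in the last term.

\section{Comparison with the original analysis}\label{sec:comp}

This section explains what is kept from \cite{LM} and what is replaced. Three ingredients are kept, and are proved again below. They are the comparison of $y_{k+1}$ with $y^b_{k+1}$ through the model $Q_k$, the estimates of the model error in good and bad iterations, and the monotonicity of $kM_k$ (see Lemmas~4.2, 4.3 and 4.6 of \cite{LM}). The differences are the following.
\begin{itemize}
\item[i)] (Potential function) Lemmas 4.1--4.4 of \cite{LM} control $A_k[\phi(y_k)-\phi(u)]+\|u-x_k\|^2/2$ by means of the strong convexity of \eqref{eq:x} and a variance identity. We follow only $\phi(y_k)-\phi_*$ and use neither tool.
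\item[ii)] (Bad iterations) Lemma 4.5 of \cite{LM} adds one inequality per bad iteration, rearranges the resulting double sum, and compares the two halves of the set of bad indices. We use a single inequality, at the last bad index.
\item[iii)] (Stepsizes) Lemmas 4.7 and 4.8 of \cite{LM} bound $A_k$ from above and from below, and then derive a cubic lower bound on the sum of $A_{i+1}/M_i$ over good indices. We use instead the estimate $\tau_k\le4/(k+1)$. It comes from a variant of the familiar recursion $t_k\ge t_{k-1}+1/2$ for the momentum parameters of FISTA \cite{BT}.
\item[iv)] (Summation) In \cite{LM}, iteration $i$ has weight $A_{i+1}$. This calls for the upper bound on $A_k$, which is the source of $\theta_k$. We freeze the weights at the middle of the run, so that no such bound is needed.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

This section establishes two lemmas and then deduces the theorem. Define
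\[
\Delta_k:=\phi(y_k)-\phi_*\ge0,\qquad
r_k:=\begin{cases}\|v_{k+1}\|^2/(80M_k)&\text{if $k$ is good},\\ 0&\text{if $k$ is bad}.\end{cases}
\]
The first lemma is the recursion of conditional gradient type.

\begin{lemma}\label{lem:step}
Every completed iteration $k\ge0$ satisfies
\begin{equation}\label{eq:step}
\Delta_{k+1}+r_k\le(1-\tau_k)\Delta_k+\bar mD^2\tau_k+\frac{D^2}{2\gamma A_{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $u\in\dom h$, and write $\tau:=\tau_k$ and $\psi:=\ell_f(\cdot;\tx_k)+h$. We have
\[
y^b_{k+1}=(1-\tau)y_k+\tau x_{k+1},\qquad
y^b_{k+1}-\tx_k=\tau(x_{k+1}-x_k),\qquad
y_k-\tx_k=\tau(y_k-x_k).
\]
Since $y_{k+1}$ either minimizes $Q_k$ or equals $y^b_{k+1}$,
\begin{align}
Q_k(y_{k+1})\le Q_k(y^b_{k+1})
&\le(1-\tau)\psi(y_k)+\frac1{A_{k+1}}\left[a_k\psi(x_{k+1})+\tfrac12\|x_{k+1}-x_k\|^2\right]\nonumber\\
&\le(1-\tau)\psi(y_k)+\tau\psi(u)+\frac{D^2}{2A_{k+1}}\nonumber\\
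&\le(1-\tau)\phi(y_k)+\tau\phi(u)+\bar mD^2\tau+\frac{D^2}{2A_{k+1}}.\label{eq:Q}
\end{align}
The first line uses the convexity of $\psi$ and \eqref{eq:tau}. The second uses \eqref{eq:x} and $\|u-x_k\|\le D$. The third uses the bounds $\psi(y_k)\le\phi(y_k)+\bar m\tau^2D^2/2$ and $\psi(u)\le\phi(u)+\bar mD^2/2$, which follow from \eqref{eq:curv}.

Now let $d:=\|y_{k+1}-\tx_k\|$. If $k$ is good, then \eqref{eq:v} and \eqref{eq:C} give $\|v_{k+1}\|\le(M_k+C_k)d\le2M_kd$ and
\[
\phi(y_{k+1})-Q_k(y_{k+1})\le\frac{C_k-M_k}{2}\,d^2\le-\frac{M_kd^2}{20}\le-r_k.
\]
If $k$ is bad, then $d\le\tau D$, and \eqref{eq:upper}, \eqref{eq:range} and \eqref{eq:tau} give
\[
\phi(y_{k+1})-Q_k(y_{k+1})\le\frac{M-M_k}{2}\,d^2
\le\left(\frac1\gamma-1\right)\frac{M_k\tau^2D^2}{2}
=\left(\frac1\gamma-1\right)\frac{D^2}{2A_{k+1}}.
\]
In either case, adding \eqref{eq:Q} and taking the infimum over $u$ yields \eqref{eq:step}, because $\gamma<1$.
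\end{proof}

The second lemma collects what we need to know about the averaging rule \eqref{eq:M}.

\begin{lemma}\label{lem:scalar}
The scalars generated by AC-ACG have the following properties:
\begin{itemize}
\item[(a)] the sequence $\{kM_k\}$ is nondecreasing;
\item[(b)] $\tau_k\le4/(k+1)$ for all $k\ge1$;
\item[(c)] at most $1+k/8$ of the indices $0,\ldots,k-1$ are bad.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $S_k:=\sum_{i<k}C_i$. Then $kM_k=\max\{S_k/\alpha,\,k\gamma M\}$ for all $k\ge0$, and both entries of the maximum are nondecreasing in $k$.

(b) Let $t_k:=1/\tau_k=M_ka_k$. For $k\ge1$, part (a) gives $\sqrt{M_k/M_{k-1}}\ge\sqrt{1-1/k}\ge1-1/k$. Hence, by \eqref{eq:a} and \eqref{eq:tau},
\[
t_k\ge\frac12+\sqrt{M_kA_k}=\frac12+\sqrt{\frac{M_k}{M_{k-1}}}\;t_{k-1}\ge\frac12+\frac{k-1}{k}\,t_{k-1}.
\]
Thus $kt_k-(k-1)t_{k-1}\ge k/2$, and summing gives $kt_k\ge k(k+1)/4$.

(c) Suppose that $b\ge1$ of these indices are bad, and let $i$ be the last one. By \eqref{eq:range}, each of the $b-1$ earlier ones contributes at least $0.9\gamma M$ to $S_i$, while $0.9M_i<C_i\le M$. Therefore
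\[
0.9\gamma M(b-1)\le S_i\le\alpha iM_i\le\frac{\alpha kM}{0.9}.
\]
Since $\alpha\le0.81\gamma/8$ by \eqref{eq:alpha}, we get $b-1\le k/8$.
\end{proof}

It remains to sum the recursion.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
(a) Since $y^g_{k+1}$ minimizes $Q_k$, we have $M_k(\tx_k-y^g_{k+1})-\nabla f(\tx_k)\in\partial h(y^g_{k+1})$ for all $k\ge0$. The claim follows from \eqref{eq:v}.

(b) Fix $k\ge12$, and let $j:=\lceil k/2\rceil$ and $w_i:=\min\{A_i/A_{j+1},1\}$. For $j\le i<k$ we have $w_{i+1}=1$ and, by Lemma~\ref{lem:scalar}(a) and (b),
\begin{equation}\label{eq:window}
M_i\le2M_k,\qquad\tau_i\le8/k.
\end{equation}
Moreover, $w_0=0$, and $(1-\tau_i)w_{i+1}\le w_i$ for every $i$ because $1-\tau_i=A_i/A_{i+1}\le1$. Multiplying \eqref{eq:step} at iteration $i$ by $w_{i+1}$ and using $\Delta_i\ge0$, we thus obtain
\[
w_{i+1}r_i\le w_i\Delta_i-w_{i+1}\Delta_{i+1}+\bar mD^2w_{i+1}\tau_i+\frac{D^2}{2\gamma A_{j+1}}.
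\]
We sum over $i=0,\ldots,k-1$, and drop $-w_k\Delta_k\le0$ on the right and the terms with $i<j$ on the left. This gives
\begin{equation}\label{eq:sum}
\sum_{i=j}^{k-1}r_i
\le\bar mD^2\left(\sum_{i=0}^{j-1}\frac{a_i}{A_{j+1}}+\sum_{i=j}^{k-1}\tau_i\right)+\frac{kD^2}{2\gamma A_{j+1}}
\le5\bar mD^2+\frac{64M_kD^2}{\gamma k}.
\end{equation}
For the last inequality, note that the first sum in parentheses is $A_j/A_{j+1}\le1$. By \eqref{eq:window}, the second one is at most $(k/2)(8/k)=4$, and $1/A_{j+1}=M_j\tau_j^2\le128M_k/k^2$.

By Lemma~\ref{lem:scalar}(c) and $k\ge12$, the number of good indices among $j,\ldots,k-1$ is at least
\[
\frac{k-1}{2}-1-\frac k8\ge\frac k4.
\]
Each of them has $r_i\ge\|v_{i+1}\|^2/(160M_k)$ by \eqref{eq:window}. The left side of \eqref{eq:sum} is therefore at least $k\min_{1\le i\le k}\|v_i\|^2/(640M_k)$, which proves \eqref{eq:main}.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

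We have derived the convergence rate of AC-ACG, without the factor $\theta_k$, from a recursion for the optimality gap alone. We close with two comments on the scope of the argument.

First, the value \eqref{eq:alpha} of $\alpha$ enters the proof only through Lemma~\ref{lem:scalar}(c). Suppose that $\alpha>0$ is arbitrary and that at most $k/3$ of the first $k\ge12$ iterations are bad, as in Condition~A of \cite{LM2}. Then at least $(k-1)/2-k/3\ge k/8$ of the indices $j,\ldots,k-1$ are good, so \eqref{eq:main} holds with $1280$ in place of $640$.

Second, bounding distances by $D$ costs nothing in Theorem~\ref{thm:main}, but it does discard information. When $f$ is convex and no iteration is bad, the potential function of \cite{LM} yields a squared residual of order $M_k^2D^2/k^3$. Our argument gives only the order $M_k^2D^2/(\gamma k^2)$ in that case.

\begin{thebibliography}{9}

\bibitem{BT}
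A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{FW}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{GL}
S.~Ghadimi and G.~Lan.
Accelerated gradient methods for nonconvex nonlinear and stochastic programming.
\emph{Math. Program.}, 156:59--99, 2016.

\bibitem{Lan}
G.~Lan.
The complexity of large-scale convex programming under a linear optimization oracle.
arXiv:1309.5550, 2013.

\bibitem{LLX}
G.~Lan, T.~Li, and Y.~Xu.
Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes.
arXiv:2412.14291, 2024.

\bibitem{LM}
J.~Liang and R.~D.~C. Monteiro.
An average curvature accelerated composite gradient method for nonconvex smooth composite optimization problems.
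arXiv:1909.04248, 2019. Numbering follows the revision of October 26, 2020.

\bibitem{LM2}
J.~Liang and R.~D.~C. Monteiro.
Average curvature FISTA for nonconvex smooth composite optimization problems.
arXiv:2105.06436, 2021, revised 2023.

\bibitem{Nes}
Y.~Nesterov.
How to make the gradients small.
\emph{Optima}, 88:10--11, 2012.

\bibitem{YI}
S.~Yagishita and M.~Ito.
Simple linesearch-free first-order methods for nonconvex optimization.
arXiv:2509.14670, 2025.

\end{thebibliography}

\end{document}
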